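# Limit-Sure Control for ω-Regular Properties Is Decidable in Bounded-Parameter Markov Decision Processes with Fixed Unknown Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded-parameter Markov decision processes (BMDP) whose transition probabilities are unknown but never change, with an ω-regular specification over the state labels. A controller can then learn from its own run, which the usual reduction to a stochastic game does not capture. We ask whether, for every $\varepsilon>0$, a single history-dependent randomised controller satisfies the specification with probability at least $1-\varepsilon$ in all MDPs consistent with the intervals. We prove that this is decidable for all finite BMDP with closed rational intervals, including those that contain zero, and all deterministic Rabin automata. Decidability was known for finitely many candidate MDPs, but checking all finite subfamilies of a BMDP gives the wrong answer. Our method records only the orders of magnitude of what the controller has learnt. Three proof rules on these orders are sound and complete, and derivability can be expressed in the theory of real closed valued fields.

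## I. Introduction

A *bounded-parameter Markov decision process (BMDP)* [2] specifies an interval for each transition probability. Under the *adversarial* interpretation, new values may be drawn from the intervals at every step. Under the *uncertain* interpretation, there is one true Markov decision process (MDP), and the controller does not know which. The second reading is the natural one when the intervals express ignorance about a fixed system.

An *ω-regular* specification is usually handled by forming the product with a deterministic automaton. Weininger, Meggendorfer and Křetínský [1] analyse this product as a stochastic game and obtain bounds on the probability of satisfaction. In the game, the probabilities may depend on the state of the automaton. As they point out in their appendix, the two interpretations therefore differ for labelled models, even without a controller.

This leaves the central synthesis question for the uncertain interpretation: can the specification be met with any desired reliability, whichever consistent MDP is the true one? In the terminology of [1], is the lower satisfiability bound equal to one? This is known as the *limit-sure* or *value-1* problem. Chatterjee, Doyen, Raskin and Sankur [8] decide it when the true MDP comes from a finite list. For partially observable MDPs it is undecidable [10].

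In this paper we prove that the problem is decidable for finite BMDP with closed rational intervals and history-dependent randomised controllers. The step from a finite list to intervals changes the problem, because a transition can be possible and yet rarer than anything the controller has planned for. Section V gives a BMDP with value $1/2$ in which every finite subfamily has value $1$.

The main idea is to describe the controller's knowledge on a logarithmic scale. It knows roughly how likely each observed transition is, and it has an upper bound for each unobserved one. An experiment improves these bounds, but it may be safe only if other experiments have already gone far enough. The controller may thus have to alternate between experiments unboundedly often, at a small risk each time. We capture this by three rules, and we show that they are complete by letting the unknown probabilities lie on very widely separated scales. Since knowledge only grows, non-derivability has witnesses of bounded size, which can be described in a decidable theory.

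*Further related work.* The adversarial interpretation has been developed further in [3], [4]. Finite lists of MDPs, called multiple-environment MDPs, were introduced in [5]. Almost-sure winning for them is solved in [6], [7], and approximation is studied in [8], [9]. Our induction on the set of observed transitions follows the treatment of revealing transitions in [5]–[8]. For infinite families with fixed probabilities, there are decision procedures without a controller [11] and for memoryless controllers [12]. The exact threshold problem is undecidable for discounted models with non-rectangular uncertainty [13].

Our tools have the following origins. Orders of magnitude in Markov chains are computed as in Freidlin and Wentzell [15]. The separation of scales is a variant of Puritz's skies [18]. Finite unions of ideals are familiar invariants for monotone systems [19].

*Organization of the paper.* Section II fixes notation and Section III states the result. Section IV gives the rules and proves soundness, completeness and decidability. Section V contains an example, and Section VI concludes. Two lemmas on ordered vector spaces are proved in the appendix.

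## II. Preliminaries

### A. Bounded-parameter Markov decision processes

**Definition 1.** A *labelled BMDP* $\mathfrak B$ has finitely many states, one of them initial, and each state carries a letter. Each state has a non-empty finite set of actions. For each state, action and successor there is a closed interval in $[0,1]$ with rational endpoints. We write $\mathcal M\in\mathfrak B$ if $\mathcal M$ is an MDP with these states and actions whose probabilities lie in the intervals. We assume that such an MDP exists.

A *policy* maps each finite history to a distribution over the available actions. By Kuhn's theorem, a random choice among countably many policies is equivalent to a single policy, simultaneously for all transition probabilities. We call this policy their *mixture*.

An *end component* $(K,B)$ of an MDP is a strongly connected sub-MDP with states $K$ and actions $B$. Under any policy, the states and actions that occur infinitely often almost surely form an end component [14]. Given a Rabin condition on states, $(K,B)$ is *accepting* if $K$ satisfies it.

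### B. Arenas

In the product with an automaton, all copies of a state must share their probabilities. We make this sharing explicit.

**Definition 2.** An *arena* consists of the following finite data.

- A set $H$ of *dice*. Die $h$ has a set $E_h$ of *faces* and a non-empty set $\Theta_h$ of distributions on $E_h$, given by closed rational intervals. The sets $E_h$ are disjoint.
- A set $Q$ of states, with initial state $q_0$ and a Rabin condition.
- A set $\mathit{Act}$ of actions. Action $\alpha$ has a source $\mathrm{src}(\alpha)\in Q$, rolls a die $h(\alpha)$, and leads to $\mathrm{succ}(\alpha,e)$ if face $e$ appears. Every state is the source of some action.

An *environment* is a vector $\theta\in\prod_h\Theta_h$. Policies observe states, actions and faces. The *loss* of a policy in $\theta$ is the probability of violating the Rabin condition.

The product of a BMDP and a deterministic Rabin automaton is an arena. Its dice are the state–action pairs of the BMDP, and their faces are the successors.

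We normalise arenas in two ways. First, we delete faces that have probability zero throughout $\Theta_h$. Second, we halve all intervals and give every die an *idle* face of probability $1/2$. This face leads to a copy of the current state, whose only action repeats the roll with the same successors. Policies can ignore or simulate idle rolls, so the achievable losses do not change.

Call a subset of $E_h$ *feasible* if it is the support of a point of $\Theta_h$. By convexity, $E_h$ is feasible. Suppose that $\delta\in\Theta_h$ has $\delta_e=0$. Then $e$ has lower bound zero and a positive upper bound, and the lower bounds of the die sum to less than one. Hence there is a constant $\eta>0$ with the following property.

> **(Shift)** If $\delta\in\Theta_h$ and $\delta_e=0$, there is a face $e'$ with $\delta_{e'}\ge2\eta$ such that moving any mass up to $\eta$ from $e'$ to $e$ stays in $\Theta_h$.

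In particular, supersets of feasible sets are feasible.

### C. Orders of magnitude

We work in a countably saturated nonstandard extension [17]. Policies and environments in Section IV are internal. For hyperreals $y,y'\ge0$, we write

- $y=O(y')$ if $y\le Cy'$ for some standard $C$,
- $y\asymp y'$ if $y=O(y')$ and $y'=O(y)$, and
- $y\ll y'$ if $y\le\varepsilon y'$ for every standard $\varepsilon>0$.

A probability is *negligible* if it is infinitesimal, and *appreciable* otherwise. *Nearly surely* means with Loeb probability one.

Let $\Gamma$ be the hyperreals modulo the finite ones. This is an ordered real vector space. Let $\lg y\in\Gamma$ be the class of $\ln y$, with $\lg0=-\infty$.

In an ordered real vector space, write $u\preceq v$ if $|u|\le C|v|$ for some standard $C$, and $u\prec v$ if not $v\preceq u$. The equivalence classes of $\preceq$ are the *ranks*.

A finite-dimensional subspace $V$ is ordered lexicographically, with a positive basis $\gamma_1\prec\dots\prec\gamma_k$ [22]. A positive $w$ lies in *gap $i$* of $V$, for $0\le i\le k$, if $\gamma_i\prec w\prec\gamma_{i+1}$, where undefined sides are omitted. Every element outside $V$ is $c\pm w$ with $c\in V$ and $w$ in a gap, and the order of $V+\mathbb Rw$ depends only on that gap. Consequently, every initial segment of $V$ has the form $\{v\in V:v<c\pm w\}$.

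A *linear formula over $V$* is a first-order formula of ordered real vector spaces with parameters in $V$. By quantifier elimination [21], its truth is the same in all non-zero spaces containing its parameters.

Put $f_0(n)=2^n$, and let $f_{k+1}(n)$ be the $n$-fold iterate of $f_k$ at $n$. For positive $w,w'\in\Gamma$, write $w\lll w'$ if $f_k(w)<w'$ for all standard $k$, using hyperinteger representatives. This depends only on the ranks. We call $V$ *separated* if $\gamma_1\lll\dots\lll\gamma_k$.

**Lemma 1.**

(a) The order $\lll$ has no minimal or maximal element. If $w\lll w'$, there are a hyperinteger $M$ and an internal sequence of hyperreals whose classes satisfy
$$w\lll\lg M\lll w_1\lll\dots\lll w_M\lll w'.$$

(b) *(Uniformity.)* Let $V\ne0$ be separated, and let $\varphi_N(y)$, $N\in\mathbb N$, be linear formulas over $V$, each implying the next. Suppose that every tuple $y$ in $\Gamma$ for which $V+\mathrm{span}(y)$ is separated satisfies some $\varphi_N$. Then one $\varphi_N$ holds for all $y$.

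(c) *(Specialisation.)* Let a linear formula over $V$ hold for positive elements of pairwise different ranks in the gaps $1,\dots,k$. In each gap, split these elements into a lower and an upper part, with the upper part empty in gap $k$. Then the formula remains true for suitable replacements of the lower elements of gap $i$ by positive multiples of $\gamma_i$, and of the upper ones by positive multiples of $\gamma_{i+1}$.

## III. Problem Statement

For a labelled BMDP $\mathfrak B$ and an ω-regular language $\mathcal L$, the lower satisfiability bound under the uncertain interpretation is
$$\check P(\mathfrak B,\mathcal L)=\sup_\pi\ \inf_{\mathcal M\in\mathfrak B}\ \mathbb P^\pi_{\mathcal M}[\text{the sequence of labels lies in }\mathcal L].$$
Here $\pi$ ranges over history-dependent randomised policies.

**Theorem 1.** *Given a finite labelled BMDP $\mathfrak B$ with closed rational intervals and a deterministic Rabin automaton for $\mathcal L$, it is decidable whether $\check P(\mathfrak B,\mathcal L)=1$.*

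By the usual translation, the same holds for specifications in linear temporal logic.

**Remark 1.** It is much easier to decide whether some policy has loss exactly zero in every consistent MDP. Finite memory suffices for almost-sure winning against finitely many MDPs [8], and almost-sure winning of a finite-memory policy depends only on supports. One MDP per support is therefore enough. Theorem 1 also covers suprema that are not attained.

## IV. Solution Approach

We fix the normalised product arena. A *configuration* is a tuple $(F,q,x,a)$ with $q\in Q$, a set $F$ of faces that contains all idle faces, $x\in\Gamma_{\ge0}^F$ and $a\in\Gamma_{\ge0}^H$. We put $F_h=F\cap E_h$.

Intuitively, $F$ is the set of faces seen so far, and a seen face $e$ has probability about $\exp(-x_e)$. Die $h$ has been rolled about $\exp(a_h)$ times, so its unseen faces have probability $O(\exp(-a_h))$. When $F$ and $x$ are fixed, we write just $(q,a)$.

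### A. Routes and cycles

Let $\xi$ assign to each die a distribution with support $F_h$, and let $\mathcal M(\xi)$ be the resulting MDP on $Q$. We add to every state an action $\mathsf{quit}$, which gives up and ends the run. The *counts* $m$ of a policy are the expected numbers of uses of each action, including $\mathsf{quit}$.

A *route* from $q$ to $Z\subseteq Q$ is a positional policy that, started in $q$, almost surely enters $Z$ or quits, and ends there. A *cycle* through $\alpha$ plays $\alpha$ and then follows a positional policy that almost surely returns to $\mathrm{src}(\alpha)$ or quits. For each $F$ there are finitely many routes and cycles.

**Lemma 2.**

(a) The counts of a route or cycle satisfy $\lg m=\mu(x)$, where $x=-\lg\xi$. Each entry of $\mu$ is constantly $-\infty$ or a computable difference of two maxima of integer linear forms.

(b) If an arbitrary policy from $q$ has finite counts $m$ and ends in $Z$ or by quitting, then some route from $q$ to $Z$ has counts at most $(|\mathit{Act}|+1)m$.

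(c) If an arbitrary policy, from any initial distribution, has finite counts $m$ with $m_\alpha>0$ and ends in $\mathrm{src}(\alpha)$ or by quitting, then some cycle through $\alpha$ has counts at most $(|\mathit{Act}|+1)m/m_\alpha$.

*Proof.* (a) Expected numbers of visits in an absorbing Markov chain are quotients of sums, over spanning forests, of products of transition probabilities [15, Ch. 6]. The map $\lg$ turns such sums into maxima.

(b) Give each action $\beta$ the cost $1/m_\beta\in(0,\infty]$. The given policy has expected total cost at most $|\mathit{Act}|+1$. Some positional policy minimises this cost [16], and it is the required route.

(c) Each use of $\alpha$ starts a piece of the run that lasts until the next visit to $\mathrm{src}(\alpha)$ or until quitting. These pieces are disjoint. Mix the corresponding continuations, weighting each history by its probability divided by $m_\alpha$. The mixture has counts at most $m/m_\alpha$. Now argue as in (b). ∎

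### B. The rules

We define increasing sets $\mathcal D_1\subseteq\mathcal D_2\subseteq\cdots$ of configurations, indexed by standard integers. A configuration is *void* if, for some die $h$, we have $a_h>0$ and the set $\{e\in F_h:x_e=0\}$ is not feasible. Let $\mathcal D_1$ be the set of void configurations.

Given $\mathcal D_N$, fix $F$ and $x$.

- An action $\alpha$ with die $h$ is *safe at $a$* if, for every $e\in E_h\setminus F$,
$$\big(F\cup\{e\},\ \mathrm{succ}(\alpha,e),\ x[e:=a_h],\ a\big)\in\mathcal D_N.$$
- A vector $\mu$ of logarithmic counts is *affordable at $a$* if $\mu_{\mathsf{quit}}<0$ and every action $\alpha$, with $h=h(\alpha)$, is safe at $a[h:=z]$ for all $z$ with $a_h\le z\le\mu_\alpha$.

Thus an unsafe action may be used as long as it accounts for a negligible share of the rolls of its die. We call counts $m$ affordable if $\lg m$ is. Finite sums of affordable counts are affordable. For $d\in\Gamma$, the vector $\mu+d$ has $d$ added to every entry, which corresponds to $\exp(d)$ repetitions.

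**Definition 3.** Let $K\subseteq Q$ and $\emptyset\ne J\subseteq H$, and let $a_h<b_h\le\infty$ for $h\in J$. We say that *$J$ can be pumped in $K$ from $a$ to $b$* if the following holds. For every $a'\in\Gamma^H$ that lies between $a$ and $b$ on $J$ and equals $a$ elsewhere, there is an action $\alpha$ with source in $K$ and die $h\in J$ such that

- **(P1)** some cycle through $\alpha$ has $\mu+a'_h$ affordable at $a'$, and
- **(P2)** for all $r,r'\in K$, some route from $r$ to $r'$ has $\mu+(a'_h-a_h)/N$ affordable at $a'$.

Condition (P1) allows the controller to double the number of rolls of $h$. Condition (P2) pays for travelling between such experiments.

The set $\mathcal D_{N+1}$ consists of $\mathcal D_N$ and all $(q,a)$ to which one of these rules applies.

- **Move.** Some route from $q$ to $\{r:(r,a)\in\mathcal D_N\}$ is affordable at $a$.
- **Loop.** Some $J$ can be pumped in some $K\ni q$ from $a$ to some $b\in\Gamma^J$, and $(q,a[h:=b_h])\in\mathcal D_N$ for every $h\in J$.
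- **Tail.** There is an accepting end component $(K,B)$ of the MDP with faces $F$, with $q\in K$, such that $h(B)$ can be pumped in $K$ from $a$ to $\infty$ using only actions of $B$.

A configuration is *derivable* if it lies in some $\mathcal D_N$. When no $N$ is specified, "safe", "affordable" and "can be pumped" mean that the condition holds for some $N$.

Each $\mathcal D_N$ is given by linear formulas with rational coefficients. The rules therefore make sense over any non-zero ordered real vector space $V$. A *box* over $V$ is a product $I=\prod_hI_h$ of non-empty initial segments of $V_{\ge0}$. It *avoids* $q$ if $(q,a)$ is derivable for no $a\in I$.

**Lemma 3.**

(a) Membership in $\mathcal D_N$ and affordability are upward closed in $a$. They are open conditions in $(x,a)$ and $(x,a,\mu)$ respectively, relative to $x,a\ge0$. If $J$ can be pumped from $a$ to $b$, then it can also be pumped to $b$ from every $\bar a\ge a$ that lies strictly below $b$ on $J$.

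(b) Let $I$ be a maximal box avoiding $q$. If $J$ can be pumped in $K\ni q$ from some $a\in I$ to $b\in V^J$, then $b_h\in I_h$ for some $h\in J$.

*Proof.* (a) We use induction on $N$. Voidness is upward closed, and it is open because subsets of infeasible sets are infeasible.

Raising $a_h$ shrinks the range of $z$ for the actions of $h$, and preserves safety of all other actions. This gives the monotonicity of affordability and pumping, and hence of the rules. For Loop, if $\bar a_h\ge b_h$ for some $h\in J$, then $(q,\bar a)\in\mathcal D_N$ already.

Openness is a first-order property, so we may check it over $\mathbb R$. The functions $\mu(x)$ are continuous, and existential quantification preserves openness. So does universal quantification over a closed semilinear range, because a closed semilinear set is a finite union of polyhedra and thus has closed projections.

(b) Suppose that $b_h\notin I_h$ for all $h\in J$. By maximality, for each $h\in J$ there is $a^h\in I$ such that $(q,a^h[h:=b_h])$ is derivable. By (a), Loop applies at the coordinatewise maximum of $a$ and all $a^h$. This point lies in $I$, a contradiction. ∎

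### C. Soundness

An environment $\theta$ is *compatible* with $(F,q,x,a)$ if $\lg\theta_e=-x_e$ for $e\in F$ and $\lg\theta_e\le-a_h$ for $e\in E_h\setminus F$. The configuration is *strongly winning* if one policy from $q$ has negligible loss in all compatible environments.

**Theorem 2.** *Every derivable configuration is strongly winning.*

*Proof.* We first express strong winning by an internal quantity. For $y\in(0,1]^F$ and $n\in[1,\infty)^H$, let $\mathrm{risk}(F,q,y,n)$ be the infimum of all $\varepsilon>0$ for which one policy from $q$ has loss at most $\varepsilon$ in every environment with
$$\varepsilon y_e\le\theta_e\le y_e/\varepsilon\quad(e\in F),\qquad \theta_e\le 1/(\varepsilon n_h)\quad(e\in E_h\setminus F).$$
The risk is infinitesimal exactly when $(F,q,-\lg y,\lg n)$ is strongly winning. Choose internally, for each $(F,q,y,n)$, a policy that witnesses an $\varepsilon$ within a fixed infinitesimal of the risk. To *hand over* means to continue with this policy.

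We use induction on $N$. A void configuration has no compatible environment, since the standard part of one would have an infeasible support.

Now consider the conclusion $(F,q,x,a)$ of a rule. We may assume that it has a compatible environment, and we compute all counts in that environment conditioned on the faces $F$. By Lemma 2(a), any other compatible environment changes the counts by at most a finite factor. Choose $y$ and hyperintegers $n^0$ with $-\lg y=x$ and $\lg n^0=a$.

For an action $\alpha$ with die $h$, put
$$g(\alpha,n)=\max_{e\in E_h\setminus F}\mathrm{risk}\big(F\cup\{e\},\mathrm{succ}(\alpha,e),y[e:=1/n_h],n\big),$$
where the empty maximum is zero. The *defect* of counts $\ell$ at $n$ is the largest of $\ell_{\mathsf{quit}}$ and the numbers
$$\sup_{\nu\ge n_h}\ \min\{\ell_\alpha/\nu,\ g(\alpha,n[h:=\nu])\},\qquad \alpha\in\mathit{Act},\ h=h(\alpha).$$
If $\ell$ is affordable at $\lg n$, every term is infinitesimal by the induction hypothesis. The supremum of an internal set of infinitesimals is infinitesimal, so the defect is too.

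*The schedule.* We build a sequence of epochs. Epoch $j$ has a vector $n^j$ and a *load* $\ell^j$ of infinitesimal defect at $n^j$. For Move, the only epoch follows the route, and its load is the counts of the route.

For Loop and Tail, a *plan* consists of an action $\alpha$ with source in $K$ and die $h\in J$, a cycle through $\alpha$, and a route for each pair of states in $K$. For Tail we allow only actions of $B$. The load of a plan at $n^j$ is
$$n^j_h\,m^{\mathrm{cycle}}+\big(1+\log_2(n^j_h/n^0_h)\big)\sum m^{\mathrm{route}}.$$
By (P1) and (P2), some plan has an affordable load. We select a plan of least defect, which is an internal choice.

Epoch $j$ starts in $q$, visits all states of $K$, runs the cycle $n^j_h$ times, and returns to $q$. We obtain $n^{j+1}$ by doubling $n^j_h$. For Loop, the schedule ends once some $n^j_h$ with $h\in J$ exceeds a fixed representative of $\exp(b_h)$. For Tail, it does not end.

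There are finitely many plans, and each use of a plan doubles the same coordinate. Hence, for every internal set $\mathcal Z$ of epochs and every action $\alpha$, including $\mathsf{quit}$,
$$\text{the expected number of uses of }\alpha\text{ during }\mathcal Z\text{ is }O\big(\sup\nolimits_{j\in\mathcal Z}\ell^j_\alpha\big).\tag{1}$$

*The policy.* Follow the schedule, and hand over with the current vector $n^j$ when it ends. Suppose instead that a face $e\notin F$ appears in epoch $j$, on the $\kappa$-th roll of die $h$. Then hand over at once, with $F\cup\{e\}$, $y_e=1/(n^0_h+\kappa)$ and the vector $n^j[h:=n^0_h+\kappa]$.

*The loss.* Let $\theta$ be compatible, and let $p_h=O(1/n^0_h)$ be its mass on $E_h\setminus F$. We generate the run from a run of the schedule with faces conditioned on $F$, together with independent geometric variables $\kappa_h$. These give the roll on which $h$ first shows a new face.

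For $p_h>0$, nearly surely $\kappa_h\asymp1/p_h$ and the new face has probability $\asymp p_h$. Before any new face appears, $n^j_h\le n^0_h+\kappa_h$. So nearly surely $\theta$ is compatible with the configuration at which we hand over.

By (1), quitting is negligible. If the schedule ends, it does so in a strongly winning configuration. If it runs forever, the run is almost surely accepted, because it stays in $K$ and visits all of $K$ in each epoch.

It remains to consider a new face produced by an action $\alpha$ with die $h$. For standard $C$ and $\varepsilon>0$, let $\mathcal Z$ be the set of epochs with
$$n^j_h\le C/p_h\quad\text{and}\quad g(\alpha,n^j[h:=C/p_h])>\varepsilon.$$
The defects are infinitesimal, so $\ell^j_\alpha\ll1/p_h$ on $\mathcal Z$. By (1), the probability that $\alpha$ produces a new face during $\mathcal Z$ is negligible. We take the union over countably many $C$ and $\varepsilon$, and use that strong winning is unaffected by finite factors. It follows that a new face nearly surely leads to a strongly winning configuration. The total loss is therefore negligible. ∎

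### D. Completeness

For the converse, we grant the controller almost exact knowledge of the seen faces. A *base* $\xi$ for $F$ assigns to each die a distribution with support $F_h$. This distribution must lie in $\Theta_h$ if $F_h$ is feasible, and must be uniform otherwise. Put $x=-\lg\xi$.

*Caps* for $a$ are positive hyperintegers $n_h$ with $\lg n_h=a_h$. A die *hits its cap* on its $n_h$-th roll. An environment $\theta$ is *near* $(\xi,a)$ if
$$|\ln(\theta_e/\xi_e)|=O(1/n_h)\quad(e\in F_h),\qquad\theta_e=O(1/n_h)\quad(e\in E_h\setminus F).$$
We call $(q,a)$ *weakly winning* if one policy from $q$ has negligible loss in all environments near $(\xi,a)$. This is upward closed in $a$.

Finally, $a$ is a *test point* if $x_e\le a_h$ for all $e\in F_h$ and the entries of $x$ and $a$ span a separated space.

**Theorem 3.** *For every base and every test point $a$, if $(q,a)$ is weakly winning, then it is derivable.*

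The proof is by induction on the number of faces outside $F$. The induction hypothesis enters only through the next lemma.

**Lemma 4.** Assume Theorem 3 for all proper supersets of $F$. Let $\pi$ witness that $(q_1,a^0)$ is weakly winning, and let $a\ge a^0$ be a test point that is not void. Run $\pi$ in $\mathcal M(\xi)$ until a die hits its cap, for any caps $n$ for $a$.

(a) If $(q,a)$ is not weakly winning, then $q$ is visited with negligible probability.

(b) The counts $m$ of this run are affordable at $a$.

*Proof.* Let $\theta$ be near $(\xi,a)$. Then it is also near $(\xi,a^0)$. Moreover, the probabilities of a history within the caps under $\theta$ and under $\xi$ differ by a finite factor, uniformly in the history.

(a) Suppose that $q$ is visited with appreciable probability. Mix the continuations of $\pi$ after the first visit, with weights taken from $\mathcal M(\xi)$. The mixture has appreciable loss in some $\theta$ near $(\xi,a)$. Then $\pi$ has appreciable loss in $\theta$, a contradiction.

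(b) We have $m_\alpha\le n_h$ for $h=h(\alpha)$. It suffices to show that $\alpha$ is safe at $a$ whenever $m_\alpha\asymp n_h$.

Let $e\in E_h\setminus F$. We construct a base $\xi'$ for $F\cup\{e\}$ by changing only die $h$. If $a_h>0$, then $F_h$ is feasible, and we move mass $1/n_h$ to $e$ by (Shift). If $a_h=0$, then $x$ vanishes on $F_h$, and we take any standard distribution allowed in a base. In both cases, every $\theta$ near $(\xi',a)$ is near $(\xi,a)$ and has $\theta_e\asymp1/n_h$.

Consider the histories within the caps at which $\alpha$ is played. Extend each by the face $e$ and mix the continuations of $\pi$, again with weights from $\mathcal M(\xi)$. For $\theta$ near $(\xi',a)$, the loss of $\pi$ is at least an appreciable multiple of $m_\alpha\theta_e$ times the loss of the mixture. Since $m_\alpha\theta_e\asymp1$, the mixture has negligible loss.

So $(\mathrm{succ}(\alpha,e),a)$ is weakly winning for $\xi'$. The point $a$ is a test point for $\xi'$, and the configuration is derivable by assumption. ∎

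*Proof of Theorem 3.* Fix $F$ and $\xi$, and suppose that the theorem fails at some test point.

**Step 1: a maximal box.** Among the test points where it fails, choose $a^0$ to maximise the number of weakly winning states plus the number of derivable states. Call these two sets $Y$ and $Z$, and put $X=Y\setminus Z\ne\emptyset$. Both sets grow with $a$, so we obtain the following dichotomy.

> $(*)$ At a test point $a\ge a^0$, either all states of $X$ are derivable, or the weakly winning and the derivable states are exactly $Y$ and $Z$.

Let $V\ne0$ be a separated space containing $x$ and $a^0$, with basis $\gamma_1\lll\dots\lll\gamma_k$. Fix $q_1\in X$, and let $I\ni a^0$ be a maximal box over $V$ that avoids $q_1$. By $(*)$, it is a maximal box avoiding $q$ for every $q\in X$.

No $I_h$ has the form $[0,c)$, since by openness we could add $c$. Hence each die is of one of three kinds.

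- It is *closed* if $I_h=[0,c_h]$.
- It is *unbounded* if $I_h=V_{\ge0}$.
- It belongs to the *group* $(i,s)$, where $1\le i<k$ and $s=\pm$, if $I_h=\{v\ge0:v<c_h+sw\}$ with $c_h\in V$ and $w$ in gap $i$.

Choose $\gamma_i\lll w_i^+\lll w_i^-\lll\gamma_{i+1}$. For $L\ggg\gamma_k$, let $b(L)$ have the coordinates $c_h$, $L$ and $c_h+sw_i^s$ on the three kinds of dice. This is a test point above $a^0$, and
$$\text{no state of }X\text{ is derivable at }b(L).\tag{2}$$
Otherwise, specialising $L$ and the $w_i^+$ downwards and the $w_i^-$ upwards would make that state derivable at a point of $I$. In particular, $b(L)$ is not void, and its weakly winning states are $Y$.

Let $\pi$ witness that $(q_1,a^0)$ is weakly winning. From now on, "the run" is the run of $\pi$ in $\mathcal M(\xi)$. Fix caps $n_h$ for $b(L)$ on the dice that are not unbounded. For a standard integer $C\ge1$, we replace the caps of the closed dice by $Cn_h$. Let $\tau_C$ be the first time at which the run leaves $X$ or one of these dice hits its cap.

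**Step 2: nearly surely $\tau_C<\infty$.** Suppose not. Every die with infeasible $F_h$ is closed with $c_h=0$, and so has a finite cap. Take the environment that is a standard distribution of full support on these dice and equals $\xi$ on the others. It is near $(\xi,a^0)$, and on the event $\tau_C=\infty$ its law dominates an appreciable multiple of the law of the run. Hence the run is nearly surely accepted on this event.

There are thus an accepting end component $(K,B)$ with $K\subseteq X$ and a time $t_0$ such that the following event $A$ is appreciable:

- $\tau_C=\infty$,
- only actions of $B$ are used from time $t_0$ on, and
- each of them is used infinitely often.

All dice in $J=h(B)$ are unbounded. Choose $L\ggg\gamma_k$ with $L>\lg t_0$. We show that Tail applies at $a=b(L)$, contradicting (2).

By uniformity, it suffices to treat points $a'$ that span a separated space together with $V$, $L$ and the $w_i^\pm$. Let $J'\subseteq J$ consist of the dice whose coordinate in $a'$ has the least rank. Obtain $a''$ from $a'$ by setting all coordinates in $J\setminus J'$ to a common value $L'$ that is $\ggg$ all these parameters. If $L'$ is large enough, then nearly surely on $A$ the first die to hit its cap for $a''$ lies in $J'$.

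Consider the part of the run from time $t_0$ for as long as it uses only $B$ and hits no cap for $a''$. By Lemma 4(b), its counts $m$ are affordable at $a''$. Some $\alpha\in B$ with die $h\in J'$ has $\lg m_\alpha=a'_h$.

Routes within $B$ have logarithmic counts in $V\cup\{-\infty\}$, which lie below $L$. Append such a route to $\mathrm{src}(\alpha)$ and apply Lemma 2(c). This gives a cycle within $B$ for which $\mu+a'_h$ is affordable at $a''$.

If $J'\ne J$, then $L'$ and $\min_{J\setminus J'}a'$ both lie in the top gap of the space spanned by the other parameters of this statement. We may therefore replace the former by the latter. Monotonicity now yields (P1) at $a'$. Condition (P2) holds for large $N$, because $a'_h\preceq\min_Ja'$ and every element of $V$ is $\prec\min_Ja'$. This completes Step 2.

By saturation, we can now fix $L\ggg\gamma_k$ so large that, for every standard $C$, nearly surely $\tau_C<\exp(L)$. We give the unbounded dice the cap $\lceil\exp(L)\rceil$.

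**Step 3: nearly surely no die of a group hits its cap by time $\tau_C$.** Fix $C$ and the group $G$ with index $(i,s)$.

For elements of equal sign, write $t\lhd t'$ if $t<t'$ and one of $|t|,|t'|$ is $\lll$ the other. Put $t^*=sw_i^s$. A *position* is either $t^*$ or an element $t\lhd t^*$ with $\gamma_i\lll|t|\lll\gamma_{i+1}$. We take the $c_h$ and all positions with hyperreal representatives. A die $h\in G$ *reaches* $t$ on its $\lceil\exp(c_h+t)\rceil$-th roll.

For $J\subseteq G$, let $b(J,t,t')$ be $b(L)$ with the coordinates $c_h+t'$ on $J$ and $c_h+t$ on $G\setminus J$. For positions $t\lhd t'$, stop the run when it leaves $X$ or hits a cap for this point. Call $(J,t,t')$ *escaping* if, with appreciable probability, the run is stopped by a die of $J$.

If the claim fails, then $(G,t,t^*)$ is escaping for any position $t\lhd t^*$. Choose an escaping triple $(J,t,t')$ with $J$ minimal, and consider the run stopped accordingly.

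*(i) The dice of $J$ advance together.* Let $t\lhd v\lhd v'\lhd t'$. We claim that nearly surely, when the first die of $J$ reaches $v'$, all of them have reached $v$.

Choose $v=v_0\lhd\dots\lhd v_{|J|}=v'$. If the claim fails on a run, then at that moment there is an index $l$ such that no die of $J$ has reached $v_l$ without reaching $v_{l+1}$. The dice that have reached $v_{l+1}$ form a non-empty proper subset $J_0$ of $J$. Such a run belongs to the escape event of $(J_0,v_l,v_{l+1})$. By minimality, each of these finitely many events is negligible.

*(ii) A cheap window.* By Lemma 1(a), there is an internal sequence $t\lhd t_1\lhd\dots\lhd t_M\lhd t'$ such that the rank of $\lg M$ lies strictly between those of $t$ and $t'$. Let $T_j$ be the first time at which a die of $J$ reaches $t_j$.

For $j<M$, *segment $j$* starts at $T_j$, if the run has not been stopped by then. It ends at the first time from $T_{j+1}$ on at which the run is back in the state it had at $T_j$. If the run is stopped earlier, the segment quits.

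Segments that are open at the same time have different starting states. So each step belongs to at most $|Q|$ segments, and at most $|Q|$ segments quit. By averaging, there is a $j$ for which the count of every action in segment $j$ is $O(1/M)$ times the cap of its die, and the probability of quitting is $O(1/M)$.

Since the triple is escaping, there is $q\in X$ such that the event $A$ that segment $j$ starts in $q$ is appreciable. Conditioned on $A$, the segment is a policy from $q$ that obeys the same bounds. Let $K\ni q$ be the set of states that it visits with appreciable probability.

*(iii) Routes in $K$.* To get from $r\in K$ to $r'\in K$, finish the segment as if it had just visited $r$ for the first time, and then repeat the segment until $r'$ is visited. The expected number of repetitions is finite. By Lemma 2(b), there is a route from $r$ to $r'$ with
$$\mu_\alpha\le b(J,t,t')_{h(\alpha)}-\lg M,\qquad\mu_{\mathsf{quit}}\le-\lg M.$$
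Its entries lie in $V\cup\{-\infty\}$. We claim that, for every $v\in[t_j,t_{j+1}]$,
$$\mu_\alpha+|v|/2<b(J,t,v)_{h(\alpha)},\qquad\mu_{\mathsf{quit}}+|v|/2<0.\tag{3}$$

Let $V'$ be spanned by $V$, $L$, $t$ and all $w_l^\pm$ other than $w_i^s$. Then $\lg M$ and $|v|$ lie in the same gap of $V'$. For $\mathsf{quit}$ and for dice outside $J$, the available slack is an element of $V'$ that is at least $\lg M$, so it exceeds $|v|$. For a die $h\in J$, we have $\mu_\alpha-c_h<t'$. The elements $t'$ and $v-|v|/2$ define the same initial segment of $V$, so $\mu_\alpha-c_h<v-|v|/2$. This proves (3).

*(iv) Pumping.* Choose $t_j\lhd u\lhd u'\lhd t_{j+1}$. We show that $J$ can be pumped in $K$ from $a=b(J,t,u)$ to $(c_h+u')_{h\in J}$. By uniformity, it suffices to treat points $a'$ that span a separated space together with $V'$, $u$ and $u'$.

Put $o_h=a'_h-c_h\in[u,u']$ for $h\in J$. Let $J'$ consist of the dice for which $o_h$ has the same rank as $\min_Jo$. Condition (P2) holds for every $h\in J'$, by (3) and monotonicity. For $s=+$, take $v=\min_Jo$. For $s=-$, take $v=u$. In both cases $a'\ge b(J,t,v)$ and $a'_h-a_h\preceq|v|$.

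On $A$, the run nearly surely reaches time $T_{j+1}$, so it hits a cap for $a'$ during the segment. If $J'\ne J$, separation provides positions $v\lhd v'$ between the values of $o$ on $J'$ and those on $J\setminus J'$. By (i), the first die to hit its cap then lies in $J'$ nearly surely. At time $T_j$, every die of $J$ has used only a negligible share of its cap. Hence, between $T_j$ and the hit, some action $\alpha$ with die $h\in J'$ makes up an appreciable share of that cap with appreciable probability. In particular, $\mathrm{src}(\alpha)\in K$.

Take this part of the run, conditioned on $A$. Its counts are affordable at $a'$ by Lemma 4(b). It nearly surely ends in $K$. From there, append a route to $\mathrm{src}(\alpha)$ from (iii), and in all other cases quit. The resulting counts $m$ are affordable at $a'$, and $\lg m_\alpha\ge a'_h$. Lemma 2(c) gives (P1).

*(v) Contradiction.* The statement proved in (iv), for its value of $N$, is a linear formula over $V$. We specialise its other parameters. In gap $i$ they are ordered as
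$$t\prec u\ \big|\ u'\prec w_i^-\quad(s=+),\qquad\qquad w_i^+\prec|u'|\ \big|\ |u|\prec|t|\quad(s=-),$$
and we split them at the bar. The other gaps are treated as for (2). We find that $J$ can be pumped in $K\ni q$ from a point of $I$ to a vector $b\in V^J$ with $b_h\notin I_h$ for all $h\in J$. This contradicts Lemma 3(b).

**Step 4: the closed dice.** Stop the run when it leaves $X$ or hits a cap for $b(L)$, and let $m^C$ be its counts. They are affordable at $b(L)$ by Lemma 4(b). By Steps 2 and 3 and Lemma 4(a), nearly surely the run enters $Z$ or a closed die hits its cap $Cn_h$. Let $\varepsilon_C$ be the standard part of the probability of the second event.

Suppose first that $\liminf_C\varepsilon_C=0$. Quit whenever the run stops outside $Z$, and apply Lemma 2(b). There are finitely many routes, so one route from $q_1$ to $Z$ is obtained along a sequence with $\varepsilon_C\to0$. It quits with negligible probability and is affordable at $b(L)$. Then Move applies, contradicting (2).

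Otherwise there are a standard $\varepsilon>0$ and an action $\alpha$, with source in $X$ and a closed die $h$, such that $m^C_\alpha\ge\varepsilon Cn_h$ for infinitely many $C$. Quit whenever the run stops, and apply Lemma 2(c). One cycle, with counts $m$, is obtained for infinitely many $C$. Hence $n_hm_{\mathsf{quit}}$ is negligible, and $\mu+c_h$ is affordable at $b(L)$.

By specialisation, the same holds at some $a\in I$ with $a_h=c_h$. By openness, $\{h\}$ can be pumped in $\{\mathrm{src}(\alpha)\}$ from $a$ to some $b_h>c_h$ in $V$. This contradicts Lemma 3(b). ∎

### E. Deciding derivability

Each $\mathcal D_N$ is computable, but it remains to decide membership in their union. We evaluate the rules in the Hahn field $\mathbb K=\mathbb R((t^{\mathbb R}))$. This field is real closed, and $\preceq$ is the divisibility relation of its natural convex valuation. The first-order theory of $(\mathbb K,+,\cdot,<,\preceq)$ is therefore decidable [20].

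**Lemma 5.**

(a) Let $\varphi_N(y)$ be linear formulas over a finite-dimensional subspace of $\mathbb K$, each implying the next. If every tuple in $\mathbb K$ satisfies some $\varphi_N$, then one $\varphi_N$ holds for all tuples.

(b) One first-order formula, with varying parameters, defines exactly the initial segments of $\mathbb K$.

**Theorem 4.** *For all $F$ and $q$, one can compute a first-order formula over $(\mathbb K,+,\cdot,<,\preceq)$ that defines the set of $(x,a)$ for which $(F,q,x,a)$ is derivable.*

*Proof.* We use induction on the number of faces outside $F$, so safety is definable.

Define the *limit rules* by using safety for some $N$ throughout, and by replacing $(a'_h-a_h)/N$ in (P2) with some $d\ge0$ such that $a'_h-a_h\preceq d$. These rules are first-order. By Lemma 5(a), applied to the quantifiers over $z$ and $a'$, their side conditions hold exactly when the original ones hold for some $N$. For fixed $F$ and $x$, the derivable pairs $(q,a)$ thus form the least set that contains the void pairs and is closed under the limit rules.

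Call a finite union of sets $\{r\}\times I$, with $I$ a box, a *barrier* if its complement contains the void pairs and is closed under the limit rules. No pair in a barrier is derivable. We show that every non-derivable pair $(q,a)$ lies in a barrier made of at most $(|Q|+1)^{|Q|+1}$ such sets.

Start with $(q,I)$, where $I\ni a$ is a maximal box avoiding $q$. For each box $I$ obtained and each state $r$ that it avoids, add one pair $(r,I')$, where $I'\supseteq I$ is a maximal box avoiding $r$. If $I'\ne I$, then $I'$ avoids strictly fewer states, because $I$ was maximal for some state. This gives the bound.

The union contains no void pair and no conclusion of Tail, since those are derivable. For the other two rules, let $(r,I)$ be one of the chosen pairs and $a\in I$.

- Suppose that Loop derives $(r,a)$ from premises outside the union. Then $b_h\notin I_h$ for all $h\in J$, contradicting Lemma 3(b).
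- Suppose that Move derives $(r,a)$ from premises outside the union. Then $I$ avoids none of the target states. They are all derivable at a common point $\bar a\ge a$ of $I$, and so Move derives $(r,\bar a)$. This is a contradiction.

The union is therefore a barrier. By Lemma 5(b), the existence of a barrier of bounded size containing $(q,a)$ is a first-order statement. ∎

*Proof of Theorem 1.* Let $F_0$ be the set of idle faces. We claim that $\check P(\mathfrak B,\mathcal L)=1$ exactly when $(F_0,q_0,0,0)$ is derivable.

By transfer, $\check P(\mathfrak B,\mathcal L)=1$ holds exactly when some internal policy has negligible loss in all internal environments. Every environment is compatible with $(F_0,q_0,0,0)$, so Theorem 2 gives one direction. Conversely, such a policy shows that $(q_0,0)$ is weakly winning for the base concentrated on the idle faces. Since $0$ is a test point, Theorem 3 gives the other direction.

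Whether this configuration lies in $\mathcal D_N$ is a linear sentence, so the answer is the same over $\Gamma$ and over $\mathbb K$. By Theorem 4, derivability is a computable sentence of a decidable theory. ∎

## V. Case Study

Consider a component that fails on each use with a fixed unknown probability $p\in[0,1]$. In every round, the controller moves to a state labelled *test* or *deploy*. Both lead to the same state, where the component is used, and a fault is shown in the next label. We compare two specifications.

- $\mathcal L_1$: a fault is found before any deployment, or there is a deployment and the first one is free of faults.
- $\mathcal L_2$: a fault is found before any deployment, or there is a deployment and no fault ever occurs.

| | Adversarial bound | Value for any finite set of $p$ | Uncertain bound $\check P$ |
|---|---|---|---|
| $\mathcal L_1$ | $0$ | $1$ | $1$ |
| $\mathcal L_2$ | $0$ | $1$ | $1/2$ |

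An adversary defeats both specifications by switching from $p=0$ to $p=1$ at the first deployment. For a finite set of values of $p$, sufficiently long testing separates zero from the others with arbitrarily small error.

For $\mathcal L_1$, testing $n$ times and then deploying has loss $p(1-p)^n\le1/(n+1)$. The bound is not attained, because a policy that wins for $p=0$ must deploy after some finite fault-free history. In terms of the rules, testing is safe at every level, so Loop raises the level of the die to some $b>0$. The single unsafe roll then has $\mu=0<b$, and Move applies.

For $\mathcal L_2$, let $\lambda$ be the probability that a policy ever deploys when $p=0$. It wins with probability $\lambda$ at $p=0$, and with probability at most $1-\lambda+o(1)$ as $p$ tends to zero from above. A fair choice between deploying at once and testing forever achieves $1/2$. In terms of the rules, the accepting end components of the fault-free MDP roll the die unsafely forever, so (P1) prevents the use of Tail.

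The first two columns of the table agree for the two specifications. Thus neither the game on the product nor the finite subfamilies determine the answer.

## VI. Conclusion

We have shown that limit-sure control of ω-regular properties is decidable for finite BMDP with closed rational intervals and fixed unknown probabilities. Three rules on orders of magnitude account for every way in which learning can drive the worst-case loss to zero.

Our procedure establishes decidability only, and the exact complexity remains open. It does not compute bounds below one. The proof also uses that the uncertainty sets of different state–action pairs are independent, so models with shared algebraic parameters would need further ideas.

## References

[1] M. Weininger, T. Meggendorfer, J. Křetínský. Satisfiability bounds for ω-regular properties in bounded-parameter Markov decision processes. CDC 2019; arXiv, 2022.

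[2] R. Givan, S. Leach, T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence* 122, 2000.

[3] A. Asadi, K. Chatterjee, E. Kafshdar Goharshady, M. Karrabi, A. Montaseri, A. Shafiee. Quantitative analysis of ω-regular robust MDPs. arXiv:2608.25968.

[4] S. Bahmani, S. Paul, S. Schewe, S. Soudjani, A. Trivedi. Automata-theoretic verification of interval Markov decision processes. arXiv:2609.21966.

[5] J.-F. Raskin, O. Sankur. Multiple-environment Markov decision processes. arXiv:1405.4733.

[6] M. van der Vegt, N. Jansen, S. Junges. Robust almost-sure reachability in multi-environment MDPs. arXiv:2301.11296.

[7] M. Suilen, M. van der Vegt, S. Junges. A PSPACE algorithm for almost-sure Rabin objectives in multi-environment MDPs. arXiv:2407.07006.

[8] K. Chatterjee, L. Doyen, J.-F. Raskin, O. Sankur. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.

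[9] B. Bordais, J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.

[10] H. Gimbert, Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. ICALP 2010.

[11] M. Benedikt, R. Lenhardt, J. Worrell. LTL model checking of interval Markov chains. TACAS 2013.

[12] T. Winkler, S. Junges, G. A. Pérez, J.-P. Katoen. On the complexity of reachability in parametric Markov decision processes. arXiv:1904.01503.

[13] The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.

[14] C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[15] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[16] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[17] R. Goldblatt. *Lectures on the Hyperreals*. Springer, 1998.

[18] C. Puritz. Skies, constellations and monads. In *Contributions to Non-Standard Analysis*, North-Holland, 1972.

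[19] A. Finkel, J. Goubault-Larrecq. Forward analysis for WSTS, part I: completions. STACS 2009.

[20] G. Cherlin, M. Dickmann. Real closed rings II. Model theory. *Annals of Pure and Applied Logic* 25, 1983.

[21] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[22] M. Hausner, J. Wendel. Ordered vector spaces. *Proceedings of the AMS* 3, 1952.

## VII. Appendix – Ordered Vector Spaces

### A. Proof of Lemma 1

(a) Let $w$ be an infinite hyperinteger. For infinite $k$ we have $w\lll f_k(w)$. By overspill, some infinite $k$ satisfies $f_k(k)<w$, and then $k\lll w$.

If $w\lll w'$, overspill gives an infinite $k$ with $f_{k+3}(w)<w'$. Put $M=2^{f_k(w)}$, and let $w_j$ be the $j$-fold iterate of $f_k$ at $M$. Then
$$M\le f_{k+1}(w),\qquad w_M=f_{k+1}(M)\le f_{k+2}(w),\qquad f_k(w_M)\le f_{k+3}(w)<w'.$$
All the required separations follow because $k$ is infinite.

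(b) Suppose that no $\varphi_N$ holds everywhere. By compactness, some tuple $y$ in an ordered real vector space containing $V$ falsifies all of them. We embed $V+\mathrm{span}(y)$ into $\Gamma$ over $V$, one coordinate at a time.

A coordinate outside the current space is $c\pm w$ with $w$ in a gap. By (a), the corresponding gap in $\Gamma$ contains an element that keeps the image separated, and we map $w$ to it. By quantifier elimination, the image of $y$ falsifies every $\varphi_N$. This contradicts the assumption.

(c) Take the formula to be quantifier-free, and let $w$ be the lowest remaining element in gap $i$. Every linear combination of the other parameters is either $\preceq\gamma_i$ or $\succ w$. So replacing $w$ by a sufficiently large multiple of $\gamma_i$ preserves the signs of the finitely many linear forms in the formula. Symmetrically, the highest remaining element can be replaced by a sufficiently small positive multiple of $\gamma_{i+1}$. Repeat until no element remains. ∎

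### B. Proof of Lemma 5

(a) The non-zero ranks of $\mathbb K$ are ordered like $\mathbb R$. Every gap of a finite-dimensional subspace therefore contains an element, and the proof of Lemma 1(b) applies.

(b) We recall the standard description of cuts in a Hahn field. Since $\mathbb R$ is complete, a convex subgroup $W$ of $\mathbb K$ is $\{0\}$, $\mathbb K$, $\{y:y\preceq\gamma\}$ or $\{y:y\prec\gamma\}$ for some $\gamma\ne0$. It suffices to show that every cut with two non-empty sides is the upper or lower edge of a coset $c+W$.

The cosets of convex subgroups that meet both sides form a chain. Hahn fields are spherically complete, so the intersection of this chain is a coset $c+W$. If it lies on one side, the cut is one of its edges.

Otherwise $c+W$ is the smallest coset meeting both sides. Then $W=\{y:y\preceq\gamma\}$ for some $\gamma$, and no coset of $W'=\{y:y\prec\gamma\}$ meets both sides. The cut induces a cut in $(c+W)/W'\cong\mathbb R$. By completeness of $\mathbb R$, it is an edge of a coset of $W'$. ∎
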